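# On the identifiability and estimation of class densities and modes for hidden Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a random field on $\mathbb Z^N$ in which each observation is drawn from an unknown law attached to a hidden label. The labels form a finite-state Gibbs field with a translation invariant potential of finite range. We assume that the class laws are linearly independent and that one interaction matrix has nonzero principal minors, as in every Potts model with a nonzero coupling. We prove that the law of the observations then determines the minimal number of classes, the class laws and the law of the labels, up to relabelling. For two distinct class laws and pair interactions, identifiability holds if and only if the labels are not independent. From one unlabelled image, without mixing or stationarity, we estimate the interaction at the parametric rate. Under the usual smoothness conditions, we estimate the class densities and their nondegenerate modes at the rates that are optimal for labelled independent data. For stationary ergodic labels, the resulting segmentation attains the Bayes risk.

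**Keywords** Hidden Markov random field · Identifiability · Density · Mode · Kernel estimate · Segmentation.

## 1 Introduction

Kernel density estimation for mixing random fields was developed in [18] and [5]. Younso [22] studies uniform consistency on the whole of $\mathbb R^d$, and the kernel mode estimate, under polynomial $\alpha$-mixing. His motivation is that modes represent cluster centres. In his application, objects are separated from the background of an image by cutting the estimated intensity density between two peaks.

The marginal density, however, is a mixture of the class densities. Its peaks need not be the class modes, it may have only one peak, and it does not determine its components. We show that, for the hidden Markov random fields used in image analysis [13], the missing information is carried by the spatial dependence itself.

For $N=1$ this phenomenon is well understood. Nonparametric hidden Markov chains with a nonsingular transition matrix are identifiable when the class laws are linearly independent [2,11], and even when they are only distinct [1]. Optimal rates are studied in [8,16]. These results use the independence of the past, the present and the future given one label, which leads to a three-way tensor decomposition. On a lattice with $N\ge2$, one site does not separate its neighbours, and that argument is unavailable.

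The lattice results we know restrict the class laws. For parametric models, see [21] and [6]; the latter proves consistency of maximum likelihood under an identifiability hypothesis. The planar Ising model with binary symmetric noise is treated in [10]. Class laws that are translates of one unknown law are treated in [12], for general dependent labels. To our knowledge, identifiability with general class laws has not been established for $N\geq2$.

We prove it for every $N$ and every finite range, assuming linearly independent class laws and a generic condition on the interaction (**H1** and **H2** below). The idea is as follows. Two representations of the observed field differ by an invertible matrix acting on each label. The Markov property of the second representation says that a certain weighted shell of sites screens the origin from the exterior. We remove the sites of this shell one by one, in lexicographic order, and find that screening forces the matrix to be a permutation.

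A quantitative form of this argument gives rates of convergence. They hold for every Gibbs field with the given potential, including critical fields and coexisting phases. Neither the number of classes nor the range needs to be known.

Several auxiliary ideas are borrowed. Conditioning on the complement of a sparse sublattice is Besag's coding method [3]. Neighbourhood estimation without mixing is carried out in [7] for observed labels. Reweighted kernel estimates of mixture components appear in [4]. Our segmentation rule is the universal denoiser of [20,9], with the known channel replaced by an estimated one. Without a model for the labels, that channel cannot in general be learned [14].

## 2 Kernel estimates for the class densities and modes

Let $\mathcal S=\{1,\dots,q\}$ with $q\ge2$. Let $(\Phi_C)$ be a real-valued, translation invariant potential of finite range on $\mathcal S^{\mathbb Z^N}$, and put $H_D=\sum_{C\cap D\ne\emptyset}\Phi_C$. The label field $Z$ is any Gibbs field for this potential. That is, for finite $D$, the conditional law $\gamma_D(\cdot\mid z)$ of $Z_D$ given the other labels is proportional to $e^{-H_D}$. We do not assume that $Z$ is stationary.

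Write $\gamma=\gamma_{\{0\}}$, and let $B_*\subset\mathbb Z^N\setminus\{0\}$ be the set of sites on which $\gamma$ depends. By the Hammersley–Clifford theorem [3], we may take $\Phi_C\equiv0$ unless all differences of distinct points of $C$ lie in $B_*$. Put
$$V_\rho=\{j:|j|_\infty\le\rho\},\qquad R=\max_{j\in B_*}|j|_\infty .$$

Given $Z$, the variables $X_i\in\mathbb R^d$ are independent, and $X_i$ has law $F_{Z_i}$. We observe only $X$, on $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$. Put $\hat{\mathbf n}=n_1\cdots n_N$, and write $\mathbf n\to\infty$ when $\min_kn_k\to\infty$. Set
$$r=\lfloor\log\log\min_kn_k\rfloor,\qquad \tau=\hat{\mathbf n}^{-1/4},\qquad \varepsilon_{\mathbf n}=(\log\hat{\mathbf n}/\hat{\mathbf n})^{1/2}.$$
Averages are taken over $\mathcal I^\circ=\{i:i+V_r\subset\mathcal I_{\mathbf n}\}$, whose cardinality $\tilde n$ is equivalent to $\hat{\mathbf n}$.

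**Notation.** For finite arrays, $\|\cdot\|$ is the sum of the absolute values of the entries. The Moore–Penrose inverse of $M$ is $M^+$. Let $W\ni0$ be finite and let $\pi$ be a vector indexed by configurations on $W$. We write
$$(\pi M^{\otimes W})(y)=\sum_z\pi(z)\prod_{j\in W}M(z_j,y_j).$$
We denote by $[\pi]$ the same vector arranged as a matrix, with rows indexed by $z_0$ and columns by $z_{W\setminus0}$.

For $B\subset W\setminus\{0\}$, let $\mathcal M(B,W)$ be the set of probability vectors of the form
$$\pi'(z)=\gamma'(z_0\mid z_B)\,\pi'(z_{W\setminus0}),$$
where $\gamma'$ is a transition kernel and the last factor is a marginal. This set is compact and increases with $B$. Membership is preserved on restriction to a smaller window containing $B\cup\{0\}$.

Fix nested Borel partitions $\Pi_l$ of $\mathbb R^d$, with $l$ cells each, that together generate the Borel sets. Let $Y^l_i$ be the index of the cell containing $X_i$. Let $A_l$ be the $q\times l$ matrix of the cell probabilities under $F_1,\dots,F_q$. Let $p_{l,W}$ be the empirical law of the patterns $(Y^l_{i+j})_{j\in W}$, $i\in\mathcal I^\circ$.

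The estimates are built in four steps. They are given arbitrary values whenever a step is undefined.

**Step 1: number of classes.** For each $l\le r$, count the singular values of $[p_{l,V_r}]$ that exceed $\tau$. Let $\hat q$ be the largest count and $\hat l$ the first index attaining it.

**Step 2: neighbourhood and interaction.** Define
$$\delta(B,W)=\min\|p_{\hat l,W}-\pi'A'^{\otimes W}\|,\tag{1}$$
where $\pi'\in\mathcal M(B,W)$ has $\hat q$ labels and $A'$ is a $\hat q\times\hat l$ stochastic matrix. Enumerate the finite subsets of $\mathbb Z^N\setminus\{0\}$ so that each set follows its proper subsets. Let $\hat B$ be the first $B\subset V_r$ with $\delta(B,V_r)\le\tau$, and let $\hat R=\max_{j\in\hat B}|j|_\infty$. Let $(\hat\pi,\hat A)$ attain $\delta(\hat B,V_{2\hat R})$, and let $\hat\gamma$ be the kernel of $\hat\pi$.

**Step 3: densities and modes.** Put
$$T=[p_{\hat l,\hat B\cup\{0\}}],\qquad \hat\Gamma=(\hat A^\top)^+T,\qquad \omega=\hat\Gamma^+ .$$
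Each observation receives a weight computed from its neighbours:
$$\hat F_a=\frac1{\tilde n}\sum_{i\in\mathcal I^\circ}\omega\big(Y^{\hat l}_{i+\hat B},a\big)\,\delta_{X_i}.$$
For a kernel $K$ and a bandwidth $b=b_{\mathbf n}$, write $K_b=b^{-d}K(\cdot/b)$ and define
$$\hat f_a(x)=\int K_b(x-u)\,\hat F_a(du),\qquad \hat m_a\in\arg\max_{\mathbb R^d}\hat f_a,\tag{2}$$
with a measurable choice of maximizer.

**Step 4: segmentation.** For $y\in\{1,\dots,r\}^{V_r}$, identify $y_0$ with a cell of $\Pi_r$ and put
$$\hat J(a,y)=\hat F_a(y_0)\,\frac1{\tilde n}\sum_{i\in\mathcal I^\circ}\hat A^+(Y_i^{\hat l},a)\,\mathbb I\{Y^r_{i+j}=y_j\text{ for all }j\in V_r\setminus\{0\}\}.\tag{3}$$
The estimated label $\hat Z_i$ maximizes $\hat J(\cdot,Y^r_{i+V_r})$.

## 3 General assumptions

The first two assumptions concern the model.

**H1.** The laws $F_1,\dots,F_q$ are linearly independent.

**H2.** The set $B_*$ is nonempty. Let $v$ be its largest element in the lexicographic order $\preceq$. For every configuration $z$ of the other sites, all principal minors of the $q\times q$ matrix $\gamma_{\{0,v\}}(a,a'\mid z)$ are nonzero.

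The remaining ones are needed only for the estimates (2).

**H3.** $K$ is of class $C^3$, is supported in the unit ball and has integral one.

**H4.** Every $F_a$ has a bounded density $f_a$. Moreover $b\to0$ and $\hat{\mathbf n}b^d/\log\hat{\mathbf n}\to\infty$.

**H5.** For some $s>0$, the density $f_a$ under study has bounded derivatives up to order $\lceil s\rceil-1$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$. The moments of $K$ of orders $1,\dots,\lceil s\rceil-1$ vanish.

For $q=2$, **H1** only says that $F_1\ne F_2$.

Assumption **H2** holds for every Potts potential
$$\Phi_{\{i,j\}}(z)=-\beta_{j-i}\,\mathbb I\{z_i=z_j\},$$
with an arbitrary constant external field and finitely many couplings of either sign, not all zero. Indeed, up to positive scalings of rows and columns, the matrix in **H2** is $(e^{\beta_v}-1)I+\mathbf 1\mathbf 1^\top$. Its principal minors of order $k$ equal $(e^{\beta_v}-1)^{k-1}(e^{\beta_v}-1+k)$.

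More generally, fix finitely many shapes for the sets $C$, not all singletons, and take for $v$ the largest difference occurring in them. The minors are analytic in the values of the potential. The Potts example shows that none vanishes identically. Hence **H2** holds for Lebesgue almost every such potential.

## 4 Main results

### 4.1 Identifiability

For finite sets $D\ni0$ and $W\supset D+V_R$, let $\mathcal G(D,W)$ be the set of strictly positive probability vectors $\pi$ on $\mathcal S^W$ such that $\pi(z)e^{H_D(z)}$ does not depend on $z_D$. It contains the law of $Z_W$, and it becomes larger when $D$ is reduced. The following lemma is the main step.

**Lemma 1** *Suppose that **H2** holds. Let $\rho\ge R$, $W=V_{2\rho}$ and $\pi\in\mathcal G(V_\rho,W)$. Let $M$ be an invertible real $q\times q$ matrix with $M\mathbf 1=\mathbf 1$. If $\pi M^{\otimes W}\in\mathcal M(V_\rho\setminus\{0\},W)$, then $M$ is a permutation matrix.*

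A *competing model* consists of a field $Z'$ with $q'$ labels and of conditionally independent observations $X'_i$ with laws $F'_{Z'_i}$. We require only that $Z'_0$ be conditionally independent of the remaining labels given finitely many other labels. This includes all hidden Markov random fields of all finite ranges.

**Theorem 1** *Suppose that $(Z,X)$ satisfies **H1** and **H2**, and that $X'$ comes from a competing model and has the same law as $X$. Then $q'\ge q$. If $q'=q$, then after a permutation of the labels, $F'_a=F_a$ for all $a$ and $Z'$ has the law of $Z$.*

For objects on a background, this gives an exact criterion.

**Corollary 1** *Let $q=2$ and $F_1\ne F_2$, and suppose that the potential involves only single sites and pairs. The model is identifiable among competing models with two labels if and only if the labels $Z_i$ are not independent.*

When $v$ is specified in advance, nonsingularity is enough. This is the lattice counterpart of the condition in [11].

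**Theorem 2** *Consider two models as in Section 2, with nonempty neighbourhoods having the same largest element $v$. Suppose that both satisfy **H1** and that, in both, the matrices in **H2** are nonsingular. If their observed fields have the same law, then their class laws and label laws coincide up to a permutation of the labels.*

### 4.2 Consistency of the fitted label model

Under **H1**, the left kernels of the matrices $A_l$ decrease to $\{0\}$. There is therefore a first index $l_0$ for which $A=A_{l_0}$ has rank $q$.

**Lemma 2** *Suppose that **H1** and **H2** hold. Let $A'$ denote a $q\times l_0$ stochastic matrix and $\pi'$ a law with $q$ labels.*

*(a) Let $\rho,W,\pi$ be as in Lemma 1. If $\pi'\in\mathcal M(V_\rho\setminus\{0\},W)$ and $\pi'A'^{\otimes W}=\pi A^{\otimes W}$, then $(\pi',A')$ is a relabelling of $(\pi,A)$.*

*(b) Let $W=V_{2R}$ and $c_0>0$. There is a constant $C$ with the following property. If $\pi\in\mathcal G(V_R,W)$ has all entries at least $c_0$ and $\pi'\in\mathcal M(B_*,W)$, then after relabelling $(\pi',A')$,*
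$$\|A'-A\|+\|\pi'-\pi\|\le C\,\|\pi'A'^{\otimes W}-\pi A^{\otimes W}\|.$$

From now on, the estimated labels are permuted so that $\hat A$ is as close as possible to $A$. All constants may depend on the model.

**Theorem 3** *Suppose that **H1** and **H2** hold. Almost surely, $\hat q=q$, $\hat l=l_0$ and $\hat B=B_*$ for all large $\mathbf n$. Moreover,*
$$\|\hat A-A\|+\|\hat\gamma-\gamma\|$$
*is $O(\varepsilon_{\mathbf n})$ almost surely and is $O_{\mathbb P}(\hat{\mathbf n}^{-1/2})$.*

### 4.3 Uniform convergence of the density estimators and consistency of the modes

**Theorem 4** *Suppose that **H1**–**H4** hold. For each class $a$ and for $k=0,1,2$,*
$$\sup_{x\in\mathbb R^d}\big\|\nabla^k\hat f_a(x)-\nabla^k(K_b*f_a)(x)\big\|=O\left(\Big(\frac{\log\hat{\mathbf n}}{\hat{\mathbf n}b^{d+2k}}\Big)^{1/2}\right)\quad a.s.$$
*If also **H5** holds and $b\asymp(\log\hat{\mathbf n}/\hat{\mathbf n})^{1/(2s+d)}$, then*
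$$\sup_{x\in\mathbb R^d}|\hat f_a(x)-f_a(x)|=O\big((\log\hat{\mathbf n}/\hat{\mathbf n})^{s/(2s+d)}\big)\quad a.s.$$

**Theorem 5** *Suppose that **H1**–**H4** hold and that $f_a$ is uniformly continuous with a unique maximizer $m_a$. Then $\hat m_a\to m_a$ almost surely. If also **H5** holds with $s>2$, $\nabla^2f_a(m_a)$ is negative definite and $b\asymp\hat{\mathbf n}^{-1/(2s+d)}$, then*
$$\|\hat m_a-m_a\|=O_{\mathbb P}\big(\hat{\mathbf n}^{-(s-1)/(2s+d)}\big).$$
*The same bound holds almost surely with an additional factor $(\log\hat{\mathbf n})^{1/2}$.*

The uniform rate for $f_a$ and the rate in probability for $m_a$ are the minimax rates for an independent sample drawn directly from $f_a$; see [17] and [19]. Thus hiding the labels does not change the order of the error.

### 4.4 Application to image segmentation

Let $L_{\mathbf n}$ be the proportion of sites of $\mathcal I^\circ$ with $\hat Z_i\ne Z_i$. For $h:\{1,\dots,r\}^{V_r}\to\mathcal S$, let $L_{\mathbf n}(h)$ be the same proportion for the rule $h(Y^r_{i+V_r})$.

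**Theorem 6** *Suppose that **H1** and **H2** hold. Almost surely, for all large $\mathbf n$,*
$$L_{\mathbf n}\le\min_hL_{\mathbf n}(h)+\hat{\mathbf n}^{-1/3}.\tag{4}$$
*If $Z$ is also stationary and ergodic, then $\limsup L_{\mathbf n}\le L^*$ almost surely and $\mathbb EL_{\mathbf n}\to L^*$, where*
$$L^*=1-\mathbb E\max_a\mathbb P(Z_0=a\mid X_j,\ j\in\mathbb Z^N).$$

The minimum in (4) is taken with knowledge of the true labels. The number $L^*$ is the smallest error probability available to someone who knows the model and observes the whole lattice. In particular, it is at most the error probability of any intensity threshold.

## 5 Discussion on the assumptions

In Theorem 1, **H2** cannot be replaced by nonsingularity. Take four labels $(g,t)\in\{-1,1\}^2$, with energy $-\beta\sum t_ig_j$, where $\beta\ne0$ and the sum runs over ordered pairs of nearest neighbours. The interaction matrix $\exp\{\beta(tg'+gt')\}$ is, up to a permutation of columns, the tensor square of a nonsingular matrix. Its principal submatrix on $g=g'=1$ has rank one.

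Flip each $t_i$ independently with probability $\eta\in(0,1/2)$, and call the new field $Z'$. The $t_i$ do not interact with each other, so summing them out shows that $Z'$ is a Gibbs field of range two. Generate $X$ from $Z'$ with four linearly independent laws $F'_{g,t}$. Then $X$ is also generated from $Z$ with the different, linearly independent laws $(1-\eta)F'_{g,t}+\eta F'_{g,-t}$.

Our rates hold model by model. We claim no uniformity as the labels approach independence, where identifiability is lost. We have not determined whether, for $q\ge3$, **H1** can be weakened to distinctness as in [1]. Finally, the dimension of problem (1) is exponential in the number of sites of the window, and we make no claim about numerical performance.

## 6 Proofs

We first set out three tools that are used repeatedly. The lemmas are proved last, using only the first two tools.

**Removing an extreme site.** Let $D\ni0$ be finite, let $x$ be its lexicographically largest point, and put $y=x+v$, so that $y\notin D$. If $\Phi_C\not\equiv0$, $y\in C$ and $j\in C\cap D$, then $y-j\preceq v$, and hence $j=x$. Therefore
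$$e^{-H_D(z)}=e^{-H_{D\setminus x}(z)}\,\lambda(z_x)\,\Psi(z_x,z_y),\qquad \Psi=\exp\Big(-\sum_{C\ni x,y}\Phi_C\Big).\tag{5}$$
Here $H_{D\setminus x}$ does not depend on $z_y$, and $\lambda>0$. Apart from their displayed arguments, $\lambda$ and $\Psi$ depend only on sites outside $D\cup\{y\}$.

The matrix $\gamma_{\{x,y\}}$ is obtained from $\Psi$ by positive scalings of rows and columns. So **H2** implies that all principal minors of $\Psi$ are nonzero. The same statements hold when $x$ is the smallest point of $D$ and $y=x-v$.

Taking $D=\{0\}$ in (5), and using only the nonsingularity of $\Psi$, we obtain:
$$\text{the }q\text{ vectors }\gamma(\cdot\mid z)\text{ obtained by varying }z_v\text{ alone are linearly independent.}\tag{6}$$
In particular, $[\pi]$ has rank $q$ for every $\pi\in\mathcal G(D,W)$.

For real functions $u,m$ on $\mathcal S$, define a function of the labels outside $D$ by
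$$E_D(z)=\sum_{z_D}u(z_0)\prod_{j\in D\setminus0}m(z_j)\,e^{-H_D(z)}.$$
If the extreme point $x$ is not $0$, then (5) gives
$$E_D(z)=\sum_{a\in\mathcal S}m(a)\lambda(a)\,E_{D\setminus x}(z;z_x=a)\,\Psi(a,z_y).\tag{7}$$
On the right, only $\Psi$ depends on $z_y$.

**Screening.** Let $D=B\cup\{0\}$, $\pi\in\mathcal G(D,W)$ and $\kappa=\pi e^{H_D}$. Then $\kappa$ is a positive function on $\mathcal S^{W\setminus D}$. Let $\pi'\in\mathcal M(B,W)$ have kernel $\gamma'$, and let $M$ be a $q\times q$ matrix with $M\mathbf 1=\mathbf 1$. Fix labels $c,e$, write $\mathbf e$ for the configuration equal to $e$ on $B$, and choose
$$m(a)=M(a,e),\qquad u(a)=M(a,c)-\gamma'(c\mid\mathbf e).\tag{8}$$
For a vector $\nu$ on $\mathcal S^W$ and $w\in\mathcal S^{W\setminus D}$, put
$$(\Theta\nu)(w)=\nu(c,\mathbf e,w)-\gamma'(c\mid\mathbf e)\sum_{c'}\nu(c',\mathbf e,w).$$
The three arguments are the values at $0$, on $B$ and on $W\setminus D$. We have $\Theta\pi'=0$. Since the rows of $M$ sum to one, $\Theta(\pi M^{\otimes W})=(\kappa E_D)M^{\otimes(W\setminus D)}$. Hence
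$$\big\|(\kappa E_D)M^{\otimes(W\setminus D)}\big\|\le2\,\|\pi M^{\otimes W}-\pi'\|.\tag{9}$$

**Concentration without mixing.** Put $U=(Z,X)$. Let $\rho\ge R$ and $D\subset V_\rho$. Let $\varphi$ be a bounded function of $U_{V_\rho}$, with translates $\varphi_i$. Suppose that, given $U$ outside $i+D$, each $\varphi_i$ has mean zero and variance at most $\sigma^2$.

Split $\mathcal I^\circ$ into its $(4\rho)^N$ residue classes modulo $4\rho$. Within a class, the cubes $i+V_\rho$ are more than $R$ apart. Condition on $U$ outside the union of the corresponding blocks $i+D$. The conditional law of the blocks factorizes, so the $\varphi_i$ of that class are conditionally independent, with the stated means and variances. Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{i\in\mathcal I^\circ}\varphi_i\Big|>(4\rho)^N\big(\sigma\sqrt{2\hat{\mathbf n}t}+\|\varphi\|_\infty t\big)\Big)\le2(4\rho)^Ne^{-t}.\tag{10}$$
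Take for $t$ a large multiple of $\log\hat{\mathbf n}$, and recall that $\sum_{\mathbf n}\hat{\mathbf n}^{-2}<\infty$. The Borel–Cantelli lemma yields
$$\frac1{\tilde n}\sum_{i\in\mathcal I^\circ}\varphi_i=O\big(\rho^N(\sigma\varepsilon_{\mathbf n}+\|\varphi\|_\infty\varepsilon_{\mathbf n}^2)\big)\quad a.s.,\tag{11}$$
uniformly over any deterministic family of polynomially many such functions with $\rho\le r$.

Let $\mu_W$ be the empirical law of the hidden patterns $Z_{i+W}$, $i\in\mathcal I^\circ$. For $D+V_R\subset W$, put
$$\mu_W^D(z)=\gamma_D(z_D\mid z)\,\mu_{W\setminus D}(z_{W\setminus D}).$$
Apply (10) and (11) to the functions
$$\mathbb I\{Y^l_W=y\}-\prod_{j\in W}A_l(Z_j,y_j),\qquad \mathbb I\{Z_W=z\}-\gamma_D(z_D\mid z)\,\mathbb I\{Z_{W\setminus D}=z_{W\setminus D}\},$$
with blocks $W$ and $D$ respectively. For fixed $l,D,W$, this gives
$$\|p_{l,W}-\mu_WA_l^{\otimes W}\|+\|\mu_W-\mu_W^D\|=O(\varepsilon_{\mathbf n})\ a.s.\ \text{ and }\ O_{\mathbb P}(\hat{\mathbf n}^{-1/2}).\tag{12}$$
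There are only $\max(q,r)^{|V_r|}=\hat{\mathbf n}^{o(1)}$ patterns on $V_r$. So, almost surely for large $\mathbf n$,
$$\max_{l\le r}\|p_{l,V_r}-\mu_{V_r}A_l^{\otimes V_r}\|+\|\mu_{V_r}-\mu_{V_r}^{\{0\}}\|\le\hat{\mathbf n}^{-1/3}.\tag{13}$$

Finally, $\gamma_W$ is bounded below for fixed $W$. Applying (12) with block $W$ and window $W+V_R$ shows that the entries of $\mu_W$ are eventually bounded below by a positive constant. Thus, almost surely for large $\mathbf n$,
$$\mu_W^D\in\mathcal G(D,W),\qquad\min_z\mu_W^D(z)\ge c_0(D,W)>0.\tag{14}$$

**Proof of Theorem 1** Let $g_a(x)=A^+(y,a)$ when $x$ lies in cell $y$ of $\Pi_{l_0}$. Then $\int g_a\,dF_{a'}=\mathbb I\{a=a'\}$. For $\xi\in\mathcal S^{B_*}$ and a Borel set $G$,
$$\mathbb E\Big[\mathbb I\{X_0\in G\}\prod_{j\in B_*}g_{\xi_j}(X_j)\Big]=\mathbb P(Z_{B_*}=\xi)\sum_a\gamma(a\mid\xi)F_a(G).$$
The probabilities on the right are positive. By (6), these measures span the same space as $F_1,\dots,F_q$. Computed in the competing model, each of them is a linear combination of the $F'_c$. Hence $q'\ge q$.

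If $q'=q$, the $F'_c$ are linearly independent, and $F_a=\sum_cM(a,c)F'_c$ for an invertible matrix $M$. Comparing total masses gives $M\mathbf 1=\mathbf 1$. Products of the $F'_c$ are also linearly independent. Therefore, for every finite $W$, the laws $\pi$ of $Z_W$ and $\pi'$ of $Z'_W$ satisfy
$$\pi'=\pi M^{\otimes W}.\tag{15}$$
Choose $\rho\ge R$ so that $V_\rho$ contains the finite conditioning set of the competing model, and take $W=V_{2\rho}$. By Lemma 1, $M$ is a permutation matrix. Identity (15), for all $W$, completes the proof. □

**Proof of Corollary 1** Up to constants and single-site terms, a binary pair potential is a Potts potential. If some coupling is nonzero, the labels are dependent, **H2** holds, and Theorem 1 applies.

Otherwise the $X_i$ are independent with law $pF_1+(1-p)F_2$, for some $0<p<1$. The same law is the mixture of $F_1$, with weight $p/2$, and of $\{pF_1/2+(1-p)F_2\}/(1-p/2)$. This gives a different model. □

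**Proof of Theorem 2** The proof of Theorem 1, up to (15), uses only nonsingularity. By symmetry $q=q'$, and (15) holds.

Let $B$ be the union of the two neighbourhoods, let $D=B\cup\{0\}$, and let $W$ be a large cube. Fix a label $e$. By (9), $E_D=0$ for each $c$ in (8). The largest point of $D$ is $v$. So (7) and the nonsingularity of $\Psi$ show that $E_{D\setminus v}(z)=0$ whenever $M(z_v,e)\ne0$.

Define
$$Q(a_0,a)=\sum_{z:\,z_0=a_0,\ z_v=a}\pi(z)\prod_{j\in W\setminus\{0,v\}}M(z_j,e).$$
Since $\pi\in\mathcal G(D\setminus v,W)$, the sum $\sum_{a_0}u(a_0)Q(a_0,a)$ is a linear combination of values of $E_{D\setminus v}$ with $z_v=a$. It therefore vanishes when $M(a,e)\ne0$. As $c$ is arbitrary, column $a$ of $M^\top Q$ is then a multiple of $\gamma'(\cdot\mid\mathbf e)$.

By (15), $M^\top QM$ is a positive multiple of a conditional law of $(Z'_0,Z'_v)$ given the other labels, and so it is nonsingular. Hence column $e$ of $M$ has at most one nonzero entry. This holds for every $e$. Since $M$ is invertible and $M\mathbf 1=\mathbf 1$, it is a permutation matrix. □

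**Proof of Theorem 3** We work on an event of probability one on which (13) holds eventually, and on which the almost sure statements (12) and (14) hold for all fixed $l,D,W$.

*Number of classes.* The matrix $[\mu_{V_r}A_l^{\otimes V_r}]$ has rank at most $\operatorname{rank}A_l$. By (13), the count in Step 1 is therefore at most $\operatorname{rank}A_l$ for every $l\le r$.

Put $T_*=[p_{l_0,B_*\cup\{0\}}]$. By (12),
$$T_*=A^\top[\mu_{B_*\cup\{0\}}]A^{\otimes B_*}+o(1),$$
and the columns of the middle factor are $\mu_{B_*}(\xi)\gamma(\cdot\mid\xi)+o(1)$. The numbers $\mu_{B_*}(\xi)$ stay away from zero. By (6), the $q$th singular value satisfies
$$\liminf\sigma_q(T_*)>0.\tag{16}$$
Now $T_*$ is the product of $[p_{l_0,V_r}]$ and a summation matrix of norm $\hat{\mathbf n}^{o(1)}$. Thus $\sigma_q([p_{l_0,V_r}])\ge\hat{\mathbf n}^{-o(1)}>\tau$. It follows that $\hat q=q$ and $\hat l=l_0$ eventually.

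*Neighbourhood.* Since $\mu_{V_r}^{\{0\}}\in\mathcal M(B_*,V_r)$, (13) gives $\delta(B_*,V_r)\le\tau$ eventually.

Let $B$ be one of the finitely many sets preceding $B_*$. Then $B\not\supset B_*$. Choose $\rho\ge R$ with $B\subset V_\rho$, and put $W=V_{2\rho}$. Suppose that $\delta(B,V_r)\le\tau$ along a sequence $\mathbf n\to\infty$. Then $\delta(B,W)\to0$ along it. By (12), (14) and compactness, there are $\pi\in\mathcal G(V_\rho,W)$, $\pi'\in\mathcal M(B,W)$ and a stochastic matrix $A'$ with $\pi'A'^{\otimes W}=\pi A^{\otimes W}$.

Lemma 2(a) gives $\pi\in\mathcal M(B,W)$. As $\pi$ is positive, $\gamma$ depends only on the sites in $B$, a contradiction. Hence $\hat B=B_*$ eventually.

*Rates.* Take $W=V_{2R}$ and $\pi=\mu_W^{V_R}$. The pair $(\pi,A)$ is admissible in (1), so
$$\|\hat\pi\hat A^{\otimes W}-\pi A^{\otimes W}\|\le2\,\|p_{l_0,W}-\pi A^{\otimes W}\|.$$
By (12), (14) and Lemma 2(b), $\|\hat A-A\|+\|\hat\pi-\pi\|$ has the two asserted orders. The rows of $A$ are distinct, so the relabelling in that lemma eventually agrees with our convention. Finally, $\pi$ has kernel $\gamma$ and its entries are bounded below, so the same bounds hold for $\hat\gamma-\gamma$. □

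**Proof of Theorem 4** By Theorem 3, we may replace $\hat q,\hat l,\hat B$ by $q,l_0,B_*$. Write $Fg=\int g\,dF$. For a pattern $y$ on $B_*$ and a bounded function $g$, put
$$\Gamma(a,y)=\frac1{\tilde n}\sum_{i\in\mathcal I^\circ}\mathbb I\{Z_i=a,\ Y^{l_0}_{i+B_*}=y\},$$
$$\Delta_y(g)=\frac1{\tilde n}\sum_{i\in\mathcal I^\circ}\mathbb I\{Y^{l_0}_{i+B_*}=y\}\big(g(X_i)-F_{Z_i}g\big).$$
Bounds (10) and (11) apply to $\Delta_y(g)$ with $D=\{0\}$, $\rho=R$ and $\sigma^2=\max_aF_ag^2$.

Taking indicators of cells for $g$ gives $T=A^\top\Gamma+O(\varepsilon_{\mathbf n})$. Theorem 3 then gives $\hat\Gamma=\Gamma+O(\varepsilon_{\mathbf n})$, while (16) keeps $\sigma_q(\Gamma)$ away from zero. Hence $\omega$ is bounded and $\Gamma\omega=I+O(\varepsilon_{\mathbf n})$. By definition,
$$\hat F_ag=\sum_{a'}(\Gamma\omega)(a',a)\,F_{a'}g+\sum_y\omega(y,a)\Delta_y(g).$$
So, almost surely for large $\mathbf n$, and simultaneously for all bounded $g$,
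$$|\hat F_ag-F_ag|\le C\varepsilon_{\mathbf n}\max_{a'}|F_{a'}g|+C\max_y|\Delta_y(g)|.\tag{17}$$

Let $g_x$ be a partial derivative of order $k$, with respect to $x$, of $K_b(x-\cdot)$. By **H3** and **H4**,
$$\|g_x\|_\infty\le Cb^{-d-k},\qquad F_{a'}g_x^2\le Cb^{-d-2k},\qquad|F_{a'}g_x|\le Cb^{-k}.\tag{18}$$
Also, $x\mapsto g_x$ is Lipschitz for the supremum norm, with constant $Cb^{-d-k-1}$. The first term of (17) has the required order. It remains to bound $\sup_x|\Delta_y(g_x)|$.

Partition $\mathbb R^d$ into unit cubes $Q$, and let $Q^*$ be the set of points within distance one of $Q$. Put $\bar F=\sum_aF_a$, so that $\sum_Q\bar F(Q^*)\le C$. Call $Q$ light if $\bar F(Q^*)\le\hat{\mathbf n}^{-4}$. By conditional independence, the probability that some light $Q^*$ contains two observations is at most
$$\hat{\mathbf n}^2\sum_{Q\text{ light}}\bar F(Q^*)^2\le C\hat{\mathbf n}^{-2}.$$
Thus, almost surely, $\Delta_y(g_x)=O(b^{-d-k}/\hat{\mathbf n})$ uniformly over the light cubes.

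There are at most $C\hat{\mathbf n}^4$ other cubes. Cover them by a grid of mesh $b/\hat{\mathbf n}$, which has polynomially many points by **H4**. Moving $x$ to the grid changes $\Delta_y(g_x)$ by $O(b^{-d-k}/\hat{\mathbf n})$. On the grid, (11) and (18) give
$$\Delta_y(g_x)=O\big(b^{-k}(\varepsilon_{\mathbf n}b^{-d/2}+\varepsilon_{\mathbf n}^2b^{-d})\big).$$
Since $\varepsilon_{\mathbf n}^2b^{-d}\to0$, the first assertion follows. Under **H5**, Taylor's formula gives $\sup|K_b*f_a-f_a|=O(b^s)$, which proves the second. □

**Proof of Theorem 5** By uniform continuity and Theorem 4, $\hat f_a\to f_a$ uniformly, almost surely. A uniformly continuous density vanishes at infinity. Its supremum outside any neighbourhood of its unique maximizer is therefore strictly smaller than its maximum. Hence $\hat m_a\to m_a$ almost surely.

Under the further assumptions, $\hat{\mathbf n}b^{d+4}/\log\hat{\mathbf n}\to\infty$ and $\nabla^2f_a$ is uniformly continuous. Theorem 4 gives $\nabla^2\hat f_a\to\nabla^2f_a$ uniformly. Integrating the Hessian along the segment from $m_a$ to $\hat m_a$, we get
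$$0=\nabla\hat f_a(m_a)+\big(\nabla^2f_a(m_a)+o(1)\big)(\hat m_a-m_a)\quad a.s.$$
It is thus enough to bound $\nabla\hat f_a(m_a)$.

Since $\nabla f_a(m_a)=0$, **H5** gives $\nabla(K_b*f_a)(m_a)=O(b^{s-1})$. Apply (17), (18) and (10) at the single point $m_a$. This gives
$$\nabla\hat f_a(m_a)=O_{\mathbb P}\big(b^{s-1}+\varepsilon_{\mathbf n}b^{-1}+(\hat{\mathbf n}b^{d+2})^{-1/2}\big).$$
The middle term is negligible because $b^d\log\hat{\mathbf n}\to0$. The other two have the asserted order. For the almost sure bound, use Theorem 4 with $k=1$ instead. □

**Proof of Theorem 6** For a pattern $y$ on $V_r$, let $y'$ be its restriction to $V_r\setminus\{0\}$. Let $J(a,y)$ be the proportion of $i\in\mathcal I^\circ$ with $Z_i=a$ and $Y^r_{i+V_r}=y$. Define $J'(a,y')$ likewise, with no condition on $Y_i^r$.

Apply (11), with $D=\{0\}$ and $\rho=r$, to the functions
$$\mathbb I\{Y^r_{V_r\setminus0}=y'\}\,\mathbb I\{Z_0=a\}\big(\mathbb I\{Y_0^r=y_0\}-F_a(y_0)\big)$$
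and
$$\mathbb I\{Y^r_{V_r\setminus0}=y'\}\big(A^+(Y_0^{l_0},a)-\mathbb I\{Z_0=a\}\big).$$
Up to errors that are uniformly at most $\hat{\mathbf n}^{-1/2+o(1)}$, the first family gives $J(a,y)=F_a(y_0)J'(a,y')$. The second shows, with the same accuracy, that the average in (3), with $A^+$ in place of $\hat A^+$, equals $J'(a,y')$.

By Theorem 3, $\hat A^+-A^+=O(\varepsilon_{\mathbf n})$. By (17) and (11), $\hat F_a(y_0)-F_a(y_0)=O(\varepsilon_{\mathbf n})$ uniformly over the cells of $\Pi_r$. There are $\hat{\mathbf n}^{o(1)}$ patterns, so $\|\hat J-J\|\le\hat{\mathbf n}^{-1/3}$ eventually.

If $\hat h(y)$ maximizes $\hat J(\cdot,y)$, then
$$J(\hat h(y),y)\ge\max_aJ(a,y)-\sum_a|\hat J(a,y)-J(a,y)|.$$
Since $1-L_{\mathbf n}(h)=\sum_yJ(h(y),y)$, summing over $y$ proves (4).

Now let $Z$ be stationary and ergodic. Then $(Z,X)$ is ergodic, being a factor of the product of $Z$ with an i.i.d. field. For bounded functions of an ergodic field, averages over $\mathcal I_{\mathbf n}$ converge almost surely to the expectation [15, Chapter 6]. The same is then true of averages over $\mathcal I^\circ$.

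For fixed $\rho$, the Bayes rule based on $Y^\rho_{V_\rho}$ is one of the rules in (4) as soon as $r\ge\rho$. Hence
$$\limsup L_{\mathbf n}\le1-\mathbb E\max_a\mathbb P(Z_0=a\mid Y^\rho_{V_\rho})\quad a.s.$$
By martingale convergence, the right side tends to $L^*$ as $\rho\to\infty$. Fatou's lemma then gives $\limsup\mathbb EL_{\mathbf n}\le L^*$. Conversely, the relabelled $\hat Z_i$ is a function of $X$, so $\mathbb P(\hat Z_i\ne Z_i)\ge L^*$ for every $i$. □

**Proof of Lemma 1** Fix a label $e$, and let $\mathcal S_0=\{a:M(a,e)\ne0\}$. Use (8) with $\pi'=\pi M^{\otimes W}$, $B=V_\rho\setminus\{0\}$ and an arbitrary label $c$. Since $M$ is invertible and $\kappa>0$, (9) gives $E_{V_\rho}=0$.

Call a set $D$ with $0\in D\subset V_\rho$ *null* if $E_D(z)=0$ for all $z\in\mathcal S_0^{W\setminus D}$. Thus $V_\rho$ is null.

Let $D\ne\{0\}$ be null. One of its two lexicographic extremes $x$ differs from $0$, and the corresponding site $y=x\pm v$ lies in $W\setminus D$. Fix values in $\mathcal S_0$ on $W\setminus(D\cup\{y\})$, and let $z_y$ run through $\mathcal S_0$. Formula (7) becomes a homogeneous linear system in the unknowns
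$$m(a)\lambda(a)\,E_{D\setminus x}(z;z_x=a),\qquad a\in\mathcal S_0 .$$
Its matrix is the principal submatrix of $\Psi$ on $\mathcal S_0$, which is invertible. Since $m(a)\lambda(a)\ne0$ on $\mathcal S_0$, the set $D\setminus x$ is null.

Repeating this step, we find that $\{0\}$ is null. By (8), this means that
$$\sum_a\gamma(a\mid z)M(a,c)=\gamma'(c\mid\mathbf e)\qquad\text{for all }z\in\mathcal S_0^{W\setminus0}.$$
This holds for every $c$, and $M$ is invertible. So $\gamma(\cdot\mid z)$ is the same for all these $z$. By (6), $\mathcal S_0$ has only one element.

Thus each column of $M$ has exactly one nonzero entry. By invertibility the same is true of each row, and $M\mathbf 1=\mathbf 1$ makes these entries equal to one. □

**Proof of Lemma 2** (a) We have
$$[\pi A^{\otimes W}]=A^\top[\pi]A^{\otimes(W\setminus0)}.\tag{19}$$
The matrix $[\pi]$ has rank $q$, and the last factor has independent rows. So the column space of (19) is the row space of $A$. The analogous formula for $(\pi',A')$ shows that this space lies in the row space of $A'$.

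Hence $A'$ has rank $q$, and $A=MA'$ with $M$ invertible and $M\mathbf 1=\mathbf 1$. Cancelling $A'^{\otimes W}$ gives $\pi'=\pi M^{\otimes W}$, and Lemma 1 applies.

(b) Suppose the assertion false. Then there is a sequence of triples $(\pi,\pi',A')$ along which the left side, minimized over relabellings, is positive and
$$\eta=\|\pi'A'^{\otimes W}-\pi A^{\otimes W}\|$$
is negligible in comparison with it. In particular $\eta\to0$. By compactness and (a), we may pass to a subsequence and relabel so that $A'\to A$, while $\pi$ and $\pi'$ tend to one element of $\mathcal G(V_R,W)$. We show that the left side is $O(\eta)$, which is a contradiction.

Since $A$ has rank $q$ and $A\mathbf 1=\mathbf 1$, there is a matrix $G$ with $AG=I$ and $G\mathbf 1=\mathbf 1$. Put $M=(A'G)^{-1}$. Then $M\to I$ and $M\mathbf 1=\mathbf 1$. Multiplying by $(GM)^{\otimes W}$ in the definition of $\eta$ gives
$$\|\pi'-\pi M^{\otimes W}\|=O(\eta).\tag{20}$$

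Take $D=B_*\cup\{0\}$ and use (8). The function $\kappa$ is bounded below, so (9) and (20) give $E_D=O(\eta)$. The largest point of $D$ is $v$. Inverting $\Psi$ in (7), we obtain
$$M(a,e)\,E_{D\setminus v}(z^a)=O(\eta)\qquad(a\in\mathcal S),$$
where $z^a$ equals $a$ at $v$ and $e$ elsewhere.

Since $M\to I$, the function $m$ tends to the indicator of $e$, and $M(\cdot,c)$ tends to the indicator of $c$. Therefore, for constants $t_a>0$,
$$M(a,e)\Big\{t_a\big(\gamma(c\mid z^a)-\gamma'(c\mid\mathbf e)\big)+o(1)\Big\}=O(\eta).\tag{21}$$
With $a=e$, this shows that $\gamma'(c\mid\mathbf e)\to\gamma(c\mid z^e)$ for every $c$. For $a\ne e$, (6) provides a label $c$ with $\gamma(c\mid z^a)\ne\gamma(c\mid z^e)$. The expression in braces then has a nonzero limit, and so $M(a,e)=O(\eta)$.

The rows of $M$ sum to one, so $M=I+O(\eta)$. By (20), $\pi'-\pi=O(\eta)$.

Finally, multiply (19) and its analogue for $(\pi',A')$ on the right by $G^{\otimes(W\setminus0)}$. Since $A'G=I+O(\eta)$ and $\pi'=\pi+O(\eta)$, subtracting gives $(A'-A)^\top[\pi]=O(\eta)$. The matrix $[\pi]$ converges to a matrix of rank $q$, so $A'-A=O(\eta)$. □

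## References

1. G. Alexandrovich, H. Holzmann, and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 103:423–434, 2016.
2. E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics*, 37:3099–3132, 2009.
3. J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36:192–236, 1974.
4. S. Bonhomme, K. Jochmans, and J.-M. Robin. Non-parametric estimation of finite mixtures from repeated measurements. *Journal of the Royal Statistical Society B*, 78:211–229, 2016.
5. M. Carbon, L. T. Tran, and B. Wu. Kernel density estimation for random fields. *Statistics & Probability Letters*, 36:115–125, 1997.
6. F. Comets and B. Gidas. Parameter estimation for Gibbs distributions from partially observed data. *The Annals of Applied Probability*, 2:142–170, 1992.
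7. I. Csiszár and Z. Talata. Consistent estimation of the basic neighborhood of Markov random fields. *The Annals of Statistics*, 34:123–145, 2006.
8. Y. De Castro, E. Gassiat, and C. Lacour. Minimax adaptive estimation of nonparametric hidden Markov models. *Journal of Machine Learning Research*, 17, 2016.
9. A. Dembo and T. Weissman. Universal denoising for the finite-input general-output channel. *IEEE Transactions on Information Theory*, 51:1507–1517, 2005.
10. A. Frigessi and M. Piccioni. Parameter estimation for two-dimensional Ising fields corrupted by noise. *Stochastic Processes and their Applications*, 34:297–311, 1990.
11. E. Gassiat, A. Cleynen, and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 26:61–71, 2016.
12. E. Gassiat and J. Rousseau. Nonparametric finite translation hidden Markov models and extensions. *Bernoulli*, 22:193–212, 2016.
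13. S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 6:721–741, 1984.
14. G. M. Gemelos, S. Sigurjónsson, and T. Weissman. Universal minimax discrete denoising under channel uncertainty. *IEEE Transactions on Information Theory*, 52:3476–3497, 2006.
15. U. Krengel. *Ergodic Theorems*. de Gruyter, Berlin, 1985.
16. L. Lehéricy. State-by-state minimax adaptive estimation for nonparametric hidden Markov models. *Journal of Machine Learning Research*, 19, 2018.
17. C. J. Stone. Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives. In *Recent Advances in Statistics*, pages 393–406. Academic Press, New York, 1983.
18. L. T. Tran. Kernel density estimation on random fields. *Journal of Multivariate Analysis*, 34:37–53, 1990.
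19. A. B. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission*, 26:31–37, 1990.
20. T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Universal discrete denoising: known channel. *IEEE Transactions on Information Theory*, 51:5–28, 2005.
21. L. Younes. Parametric inference for imperfectly observed Gibbsian fields. *Probability Theory and Related Fields*, 82:625–645, 1989.
22. A. Younso. On the consistency of mode estimate for spatially dependent data. *Metrika*, 86, 2023.
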